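# The Minimax Price of Delay in Policy Optimization with Smooth Policy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Optimization (PO) is usually run with neural policies, and often on episodes whose feedback arrives late. We determine the cost of this delay for arbitrary smooth policy parametrizations in MDPs with stochastic costs. Under gradient domination with condition number $\kappa$, the minimax regret over $K$ episodes of length $H$ with total delay $D$ is $\tilde\Theta(H\sqrt{\kappa^3K}+H\sqrt{\kappa D})$. This follows from upper and lower bounds for each individual delay sequence. If the delay of an episode may depend on its outcome, the optimal delay term grows to $H\kappa\sqrt D$. Without gradient domination, descending to an $\varepsilon$-stationary policy under delay $d$ takes $\tilde\Theta(\varepsilon^{-3}+d/\varepsilon)$ episodes, whereas delayed-gradient methods need $\Omega(d/\varepsilon^2)$. The minimax lower bounds hold against all algorithms, already for Gaussian policies with logarithmically many parameters.

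## 1 Introduction

A policy is often updated many times before the feedback from one of its episodes arrives. This happens when costs depend on slow user responses, and when rollouts and training run asynchronously.

Lancewicki et al. (2023) studied PO under such delays in three settings. For tabular and Linear-$Q$ MDPs they proved regret bounds whose delay term does not grow with the size of the problem. For deep RL they proposed a delay-adapted version of PPO and evaluated it empirically. The tabular and linear theory has since been sharpened (van der Hoeven et al., 2023; Kulkarni et al., 2026). To our knowledge, the basic question in the third setting has remained open: how much does delay cost when the policy is a general network?

**Our Contributions.** We answer this question for smooth policies and stochastic costs. Let $\beta$ be the smoothness of the policy and $\mu$ the gradient domination constant. Set $\kappa=\sqrt{H\beta}/\mu$ and $\nu=H^{3/2}\sqrt\beta/\varepsilon$. We prove the following minimax rates, up to logarithmic factors and the trivial regret cap $HK$.

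| Quantity | Delays | Minimax rate |
|---|---|---|
| Regret | oblivious, total $D$ | $H\sqrt{\kappa^3K}+H\sqrt{\kappa D}$ |
| Regret | all equal to $d$ | $H\sqrt{\kappa^3K}+H\kappa d$ |
| Regret | episode-dependent, total $D$ | $H\sqrt{\kappa^3K}+H\kappa\sqrt D$ |
| Episodes to an $\varepsilon$-stationary policy | all equal to $d$ | $\nu^3+\nu d$ |

There are three parts.

1. *Algorithm.* Anchored PO (APO) attains these rates with at most two gradient evaluations per trajectory. It needs no knowledge of $\mu$ or $D$. Its bounds have no explicit dependence on the numbers of states, actions or parameters.

2. *Lower bounds.* The bounds apply to learners that know the transitions and may play any policy, inside or outside the class. They are not restricted to an oracle model, and they also determine the terms that remain without delay.

3. *Delayed episodes are worth more than delayed gradients.* The rate $K=\tilde O(\varepsilon^{-3})$ survives delays up to about $K^{2/3}$. Methods that only combine delayed gradients lose it beyond about $K^{1/3}$.

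The main technical challenge is the lower bound. It needs a landscape with a long hidden descent, each stage of which takes many samples to discover. A wide, gentle valley can be detected from far away, and a narrow, steep one can be followed with few samples. We avoid both problems by interleaving gentle slopes with steep barriers, using two blocks of parameters in turn.

### 1.1 Additional Related Work

Without delays, variance-reduced policy gradient finds stationary policies with $O(\varepsilon^{-3})$ episodes (Xu et al., 2020). Under gradient domination (Yuan et al., 2022), $\tilde O(\varepsilon^{-2})$ episodes give an $\varepsilon$-optimal policy (Fatkhullin et al., 2023; see also Cesani et al., 2026). Paczolay et al. (2026) prove an $\Omega(\varepsilon^{-3})$ bound in a black-box model, and note that it does not cover ordinary interaction with an MDP. Lan et al. (2024) give upper bounds for asynchronous policy gradient.

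APO combines known ingredients. Optimizing a trajectory-reweighted objective near the behavior policy is the idea of Metelli et al. (2018). Carmon et al. (2023) reweight Gaussian queries to reduce the parallel depth of convex optimization. Our inner loop is the normalized SPIDER recursion (Fang et al., 2018), with clipping as in Cutkosky and Mehta (2021). Waiting for the first arrivals at a fixed point follows Tyurin and Richtárik (2023).

Our hard instance is in the tradition of hidden paths for local search (Aldous, 1983; Vavasis, 1993) and chains for nonconvex optimization (Carmon et al., 2020; Arjevani et al., 2023). Masking a small signal by delaying a few outcomes appears for bandits in Lancewicki et al. (2021).

## 2 Preliminaries

We consider an episodic MDP with arbitrary state and action spaces, horizon $H$, a fixed initial state and unknown transitions. The cost functions $c^1,\dots,c^K$ take values in $[0,1]$ and are drawn i.i.d. Let $V^\pi\in[0,H]$ be the expected total cost of a policy $\pi$, and let $V^*=\inf_\pi V^\pi$. The learner plays $\pi^k$ in episode $k$, and its regret is
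$$R_K=\sum_{k=1}^K\big(V^{\pi^k}-V^*\big).$$

Episode $k$ *returns* at the end of episode $k+d^k$, when the costs along its trajectory are revealed. Until then it is *outstanding*. Except in Section 5, the delays are *oblivious*, meaning that they are fixed in advance. Our upper bounds also hold if the trajectory is withheld together with its costs.

The learner is given an initial parameter $\theta^1$ and policies $\{\pi_\theta:\theta\in\mathbb R^p\}$. Their densities are positive and twice continuously differentiable in $\theta$. We include the step index in the state and write $V(\theta)=V^{\pi_\theta}$.

**Assumption 2.1 (Smooth policy).** There are $\beta>0$ and $\rho\ge1$ such that for all $s,\theta$, with $a\sim\pi_\theta(\cdot|s)$,
$$\mathbb E\exp\Big(\frac1\beta\sup_{\|\theta'-\theta\|\le\beta^{-1/2}}\|\nabla^2\log\pi_{\theta'}(a|s)\|\Big)\le e,\qquad \mathbb E\|\nabla\log\pi_\theta(a|s)\|^4\le(\rho\beta)^2 .$$

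The customary bounds $\|\nabla\log\pi_\theta\|^2\le\beta$ and $\|\nabla^2\log\pi_\theta\|\le\beta$ imply this with $\rho=1$, which is the case shown in the table. The assumption covers softmax policies and fixed-variance Gaussian policies whose logits or means are Lipschitz and smooth in $\theta$. The parameter $\rho$ is an effective dimension: for $\mathcal N(\theta,I_p)$ one can take $\beta=1$ and $\rho=p+1$.

**Assumption 2.2 (Gradient domination).** There are $\mu>0$ and $\zeta\ge0$ such that every $\theta$ with $V(\theta)\le V(\theta^1)$ satisfies
$$\|\nabla V(\theta)\|\ge\mu\,(V(\theta)-V^*-\zeta).$$

This is the relaxed condition of Yuan et al. (2022), restricted to the initial sublevel set. Some restriction is necessary. Since $V$ is bounded, gradient ascent reaches points with arbitrarily small gradient. Imposing the condition on all of $\mathbb R^p$ would therefore make every $\pi_\theta$ $\zeta$-optimal.

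We call $\theta$ *$\varepsilon$-stationary* if $\|\nabla V(\theta)\|\le\varepsilon$ and $V(\theta)\le V(\theta^1)$. The second requirement excludes plateaus worse than the initial policy, and our lower bound uses it.

**Rounds.** A *round of size $m$* lasts until $m$ of its own episodes have returned. Let $\mathsf T(n,m)$ be the episode in which $n$ successive rounds end. Formally, $\mathsf T(0,m)=0$, and $\mathsf T(n,m)$ is the first $k\le K$ by whose end $m$ episodes with index above $\mathsf T(n-1,m)$ have returned. If there is no such $k$, it equals $K$. Define
$$\Psi_\rho(n)=\max_{m\ge1}\ \min\Big\{1,\ n\sqrt{\rho/m}\Big\}\cdot\mathsf T(n,m).$$

**Additional notations.** We write $D=\sum_kd^k$, $d_{\max}=\max_kd^k$ and $\iota=100\log(4K/\delta)$ for a confidence parameter $\delta\in(0,1)$. Matrix norms are operator norms. A tilde hides polylogarithmic factors.

**Simplifying assumptions.** We take $\kappa,\nu\ge1$, and assume that $K,\beta,\rho$ are known. In Algorithm 1 and Appendix A we rescale $\theta$ so that $H\beta=1$, and we set $J=V/H$. Assumption 2.2 then reads $\|\nabla J\|\ge(J-J^\circ)/\kappa$ with $J^\circ=(V^*+\zeta)/H$. The target gradient norm becomes $\|\nabla J\|\le1/\nu$.

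## 3 APO for Oblivious Delays

APO plays one parameter, the *anchor* $\bar\theta$, for a whole round. It then takes many small steps using only that round's data. For a trajectory $\tau$ with total cost $H\bar c(\tau)$, define
$$w_\theta(\tau)=\prod_{h=1}^H\frac{\pi_\theta(a_h|s_h)}{\pi_{\bar\theta}(a_h|s_h)},\qquad g(\theta;\tau)=\bar c(\tau)\nabla w_\theta(\tau).$$
If $\tau$ is generated by the anchor, then $g(\theta;\tau)$ is unbiased for $\nabla J(\theta)$. Below, $C_0\ge1$ is the absolute constant of Lemma A.3.

> **Algorithm 1: Anchored Policy Optimization (APO)**
>
> **Initialization:** anchor $\bar\theta=\theta^1$, tolerance $\alpha=1$. Repeat until $K$ episodes have been played:
>
> *Data collection*
>
> 1. Set $m=\lceil64C_0\rho\iota^3/\alpha^2\rceil$. Let $\operatorname{clip}$ be projection onto the ball of radius $\alpha/(8\iota)$.
> 2. Play $\pi_{\bar\theta}$ until $2m$ episodes of this round have returned. Set $M=m$, and let $\tau_1,\dots,\tau_{2M}$ be the first arrivals, with ties broken by index.
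>
> *Policy improvement*
>
> 3. Set $\theta_0=\bar\theta$ and $G_0=\sum_{i\le M}\operatorname{clip}(g(\bar\theta;\tau_i)/M)$.
> 4. For $t=1,\dots,M$: if $\|G_{t-1}\|\le3\alpha$, *stop early*, that is, set $\bar\theta\leftarrow\theta_{t-1}$ and $\alpha\leftarrow\alpha/2$ and go to step 1. Otherwise set
> $$\theta_t=\theta_{t-1}-\frac1{\iota M}\frac{G_{t-1}}{\|G_{t-1}\|},\qquad G_t=G_{t-1}+\operatorname{clip}\big(g(\theta_t;\tau_{M+t})-g(\theta_{t-1};\tau_{M+t})\big).$$
> 5. Set $\bar\theta\leftarrow\theta_M$.

**Theorem 3.1.** *Under Assumption 2.1 and any oblivious delays, APO satisfies the following with probability at least $1-\delta$.*

*(a) If Assumption 2.2 holds, then $R_K\le\zeta K+O(H\iota)\,\Psi_\rho(\lceil9\kappa\iota^2\rceil)$. In particular,*
$$R_K\le\zeta K+\tilde O\Big(H\sqrt{\rho\kappa^3K}+H\min\{\sqrt{\kappa D},\ \kappa d_{\max}\}\Big).$$

*(b) For some $n=O(\nu\iota)$ and $m=O(\rho\nu^2\iota^3)$, APO identifies an $\varepsilon$-stationary parameter by the end of episode $\mathsf T(n,m)$, provided $\mathsf T(n,m)<K$.*

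As in the tabular and linear bounds of Lancewicki et al. (2023), the dimension, here $\rho$, does not enter the delay term.

*Proof sketch.* Within distance $1/\iota$ of the anchor, the trajectory ratios have bounded moments. One batch of size $\tilde O(\rho/\alpha^2)$ therefore tracks the gradient to accuracy $\alpha$ along a path of length $1/\iota$. This length does not shrink with $\alpha$. Each round either gains $\alpha/\iota$ or certifies a small gradient, so $\tilde O(\kappa)$ rounds suffice for each tolerance. Delay is paid once per round. The full proof is in Appendix A. ∎

## 4 Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for all $H\ge2$, $\beta>0$, $K$, every oblivious delay sequence and every algorithm.*

*(a) Let $L=\log(2\kappa HK)$ and suppose $n=\lfloor c\kappa/L^{3/2}\rfloor\ge1$. Some instance satisfying Assumptions 2.1 and 2.2 with $\rho=1$ and $\zeta=1/K$ has*
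$$\mathbb E R_K\ge cH\,\Psi_1(n).$$

*(b) Let $L=\log(2\nu HK)$ and suppose $n=\lfloor c\nu/L^{3/2}\rfloor\ge1$. If the algorithm outputs a parameter after fewer than $\mathsf T(n,n^2)$ episodes, then on some instance satisfying Assumption 2.1 with $\rho=1$, its output is $\varepsilon$-stationary with probability at most $1/4$.*

*The instances have known deterministic linear dynamics and Gaussian policies with $O(L)$ parameters. The algorithm may know the delays.*

Thus the same function of the delay sequence appears in both bounds, up to polylogarithmic factors in its value and its arguments. Lemma C.1 evaluates this function, which gives the following (take $\delta=1/K$ in Theorem 3.1).

**Corollary 4.2.** *Let $\rho=1$ and $\zeta=1/K$, with $\kappa$ and $\nu$ above the logarithmic thresholds of Theorem 4.1. Over oblivious delays with total at most $D$, the minimax expected regret is*
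$$\tilde\Theta\Big(H\min\big\{K,\ \sqrt{\kappa^3K}+\sqrt{\kappa D}\big\}\Big).$$
*When all delays equal $d$, the term $\sqrt{\kappa D}$ is replaced by $\kappa d$, and finding an $\varepsilon$-stationary policy takes $\tilde\Theta(\nu^3+\nu d)$ episodes.*

*Proof sketch of Theorem 4.1.* The agent steers to an endpoint that consists of a progress coordinate and two blocks. Cost decreases with progress. At stage $i$, however, a *lock* forces the maximal cost unless one block has a secret sign pattern $z_i$. While that block holds $z_i$, a weak *guide* pulls the other block toward $z_{i+1}$. The blocks then exchange roles.

The guides keep the gradient large throughout the sublevel set, until the last stage. Yet the guide for $z_{i+1}$ is invisible before $z_i$ has been played, and it takes many returned episodes to read. Each key therefore costs a full round. Averaging over the episode reduces the policy's noise by a factor of order $\sqrt H$, which lets us fit $\tilde\Omega(\kappa)$ stages. The full proof is in Appendix B. ∎

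## 5 APO for Episode-Dependent Delays

Slow episodes are often unrepresentative, so the first arrivals may be biased. We now let $d^k$ be any function of the trajectory of episode $k$ and the random seed that generates $c^k$. The seeds are independent across episodes. The functions are fixed in advance and may vary with $k$.

We replace step 2 of APO by the following rule, where $q=\alpha/(32C_0\iota^2)$.

> 2′. Play $\pi_{\bar\theta}$ until the round has an even number $2M\ge2m$ of episodes, of which at most $2Mq$ are outstanding. List all of them in order of play, and use $g\equiv0$ for the outstanding ones.

**Theorem 5.1.** *(a) Under Assumptions 2.1 and 2.2, APO with step 2′ satisfies, with probability at least $1-\delta$,*
$$R_K\le\zeta K+\tilde O\big(H\sqrt{\rho\kappa^3K}+H\kappa\sqrt D\big),$$
*where $D$ is the realized total delay.*

*(b) With the parameters of Theorem 4.1(a), for every $D\ge1$ and every algorithm there is an instance with episode-dependent delays of expected total at most $D$ on which*
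$$\mathbb ER_K=\Omega\big(H\min\{K,\ \sqrt{n^3K}+n\sqrt D\}\big).$$

Dependence between delays and outcomes therefore multiplies the optimal delay term by $\tilde\Theta(\sqrt\kappa)$.

*Proof sketch.* Missing a fraction $q$ of the episodes biases the gradient by $\tilde O(q)$, with no factor of $\rho$. Conversely, delaying a fraction $O(1/n)$ of the outcomes hides a guide completely. See Appendices A.2 and B.3. ∎

## 6 Delayed Gradients and Delayed PPO

A *delayed-gradient method* starts at $0$ and only plays or outputs parameters in the span of the vectors $\nabla\log\pi_{\theta^j}(a_h^j|s_h^j)$. Here $j$ ranges over returned episodes, and $\theta^j$ is the parameter played in episode $j$. Asynchronous REINFORCE with any step sizes, baselines and momentum is of this form.

**Proposition 6.1.** *For every $\varepsilon\le1/48$ there is an instance with $H=1$, $\beta=17$ and $\rho=1$ on which, under delay $d$, every delayed-gradient method needs $(d+1)\lfloor(48\varepsilon)^{-2}\rfloor$ episodes to find an $\varepsilon$-stationary policy.*

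This is a direct embedding of the function of Carmon et al. (2020), proved in Appendix C. APO needs $\tilde O(\varepsilon^{-3}+d/\varepsilon)$ episodes on the same instance.

PPO reweights one action at a time, which can remove very little staleness. In the MDP of Appendix B, the endpoint is the average of $H_0=\lfloor H/2\rfloor$ actions. Changing the policy at one step has the same effect as moving the parameter a fraction $1/H_0$ of the way. The expected unclipped PPO objective on data from $\bar\theta$ is therefore
$$H_0\big[V(\bar\theta+(\theta-\bar\theta)/H_0)-V(\bar\theta)\big].$$
Its gradient is $\nabla V(\bar\theta+(\theta-\bar\theta)/H_0)$, which for long horizons is close to the delayed gradient. This is why APO uses whole-trajectory ratios. The calculation is not a lower bound for PPO or its delay-adapted variant.

## 7 Future Work

Our results concern stochastic costs, and a comparable theory for adversarial costs and nonlinear policies remains open. We do not know the optimal dependence on $\rho$ in the non-delay term. We have also not evaluated APO empirically.

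---

# Appendix

## A Anchored Policy Optimization

### A.1 The good event

Let $\mathbb G$ be the event that every $G_t$ computed by APO satisfies $\|G_t-\nabla J(\theta_t)\|\le\alpha$.

**Lemma A.1 (The Good Event).** *In the settings of Theorems 3.1 and 5.1(a), $\Pr[\mathbb G]\ge1-\delta$.*

*Proof.* Condition on all episodes before a round, and imagine that its anchor is played from then on. Fix $M$ with $m\le M\le K/2$; under step 2 only $M=m$ occurs. Consider the update on the list corresponding to this $M$.

The entries of the list are independent, and each trajectory has the anchor's law. Under step 2 this holds because oblivious delays determine which indices are selected. Let $p_i$ be the probability that entry $i$ is outstanding, so $p_i=0$ under step 2.

If $\sum_ip_i>4Mq$, a Chernoff bound shows that step 2′ selects this $M$ with probability at most $e^{-Mq/2}\le e^{-\iota}$. Assume now that $\sum_ip_i\le4Mq$.

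Let $\xi_1,\dots,\xi_{2M}$ be the vectors being clipped, set to zero after an early stop. Given the earlier entries, $\xi_i=s_iX_i\mathbb I\{i\text{ returned}\}$, where $0\le s_i\le1/M$ and $X_i$ is as in Lemma A.3. Write $\mathbb E_i$ for this conditional expectation. The means telescope, giving $\sum_{i\le M+t}\mathbb E_i[s_iX_i]=\nabla J(\theta_t)$. Hence, with sums over $i\le M+t$,
$$G_t-\nabla J(\theta_t)=\underbrace{\sum_i(\operatorname{clip}\xi_i-\mathbb E_i\operatorname{clip}\xi_i)}_{\text{Noise}}+\underbrace{\sum_i\mathbb E_i[\operatorname{clip}\xi_i-\xi_i]}_{\text{Bias}_1}+\underbrace{\sum_i\mathbb E_i[\xi_i-s_iX_i]}_{\text{Bias}_2}.$$
By Lemma A.3, $\sum_i\mathbb E_i\|\xi_i\|^2\le2C_0\rho/M\le\alpha^2/(32\iota)$.

- The increments of Noise have norm at most $\alpha/(4\iota)$. By Lemma C.2, $\|\text{Noise}\|\le\alpha/2$ for all $t$, except with probability $2e^{-\iota}$.
- Since $\|\operatorname{clip}\xi-\xi\|\le8\iota\|\xi\|^2/\alpha$, we have $\|\text{Bias}_1\|\le\alpha/4$.
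- By Lemma A.3 and $K\ge2m$, we have $\|\text{Bias}_2\|\le4C_0\iota^2q+2C_0/K\le\alpha/4$.

A union bound over rounds and values of $M$ gives failure probability at most $2K^2e^{-\iota}\le\delta$. ∎

**Lemma A.2.** *Under $\mathbb G$, no update increases $J$. An update that does not stop early decreases $J$ by at least $\alpha/\iota$. An early stop yields an anchor with $\|\nabla J\|\le4\alpha$.*

*Proof.* Each step has length $s=1/(\iota M)\le\alpha$, and $\|\nabla^2J\|\le2$ by Lemma A.3. Therefore
$$J(\theta_t)-J(\theta_{t-1})\le-s(\|G_{t-1}\|-\alpha)+s^2\le-s\alpha .$$
Summing over $t$ proves the first two claims. The last follows from the stopping rule and $\mathbb G$. ∎

### A.2 Proof of the main theorems

Assume $\mathbb G$. *Phase* $j\ge0$ consists of the rounds with tolerance $\alpha_j=2^{-j}$. Let $m_j$ be its value of $m$. Phase $j\ge1$ can start only if $4^{j-1}\le K$, so there are at most $\iota$ phases.

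Under oblivious delays, the end of a round is nondecreasing in its start and its size. By induction:

$(*)$ If the first $i$ rounds of APO lie in phases $0,\dots,j$, they end by episode $\mathsf T(i,2m_j)$.

*Proof of Theorem 3.1(a).* The first anchor of phase $j$ has $\|\nabla J\|\le8\alpha_j$. For $j=0$ this is Lemma A.3, and otherwise it is Lemma A.2. All anchors lie in the initial sublevel set. By Assumption 2.2 and monotonicity, throughout phase $j$,
$$J-J^\circ\le\Delta_j:=\min\{1,8\kappa\alpha_j\}.$$

Call a round *active* if its anchor has $J>J^\circ$. The active rounds form an initial segment. Every round of a phase except the last gains $\alpha_j/\iota$, so a phase has at most $\lceil8\kappa\iota\rceil$ active rounds. In total there are at most $n=\lceil9\kappa\iota^2\rceil$.

The definition of $m_j$ gives
$$\Delta_j\le O(1)\min\big\{1,\ n\sqrt{\rho/(2m_j)}\big\}.\tag{1}$$
Using $(*)$,
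$$R_K-\zeta K\le H\sum_j\Delta_j\,\mathsf T(n,2m_j)\le O(H\iota)\,\Psi_\rho(n).$$
Lemma C.1 gives the explicit form. ∎

*Proof of Theorem 3.1(b).* Let $j$ be the first index with $4\alpha_j\le1/\nu$, so $2^j\le8\nu$. Since $J\in[0,1]$, phases $0,\dots,j$ contain at most $\iota/\alpha_j\le8\nu\iota$ updates that do not stop early. They contain at most $j+1\le\nu\iota$ early stops. By $(*)$, phase $j$ ends by episode $\mathsf T(\lceil9\nu\iota\rceil,2m_j)$ if this is below $K$. The resulting anchor is $\varepsilon$-stationary by Lemma A.2. ∎

*Proof of Theorem 5.1(a).* The bound $\Delta_j$ and the bound $n$ on the number of active rounds are unchanged.

Consider a round of length $l$ with parameters $m,q$, and put $x=(l-2m)_+$. For each of the $\lceil x/2\rceil$ integers $M$ with $2m\le2M<l$, more than $2Mq$ of its episodes were outstanding after its $2M$-th episode. An episode with delay $d$ is outstanding at the end of at most $d$ episodes. So the delays in this round sum to at least $qx^2/4$, and $\sum_{\text{rounds}}qx^2\le4D$.

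In every phase, $\Delta_j^2/q\le8\kappa\alpha_j/q=O(\kappa\iota^2)$. Split each active round into its first $2m$ episodes and the rest, and apply Cauchy–Schwarz to the rest:
$$\frac{R_K-\zeta K}H\le\sum_j\Delta_j\min\{K,2nm_j\}+O\big(\sqrt{n\kappa\iota^2D}\big).$$
By (1) and $\min\{a,b\}\le\sqrt{ab}$, each term of the sum is $O(\sqrt{\rho n^3K})$. ∎

### A.3 Bound on the reweighted gradients

**Lemma A.3.** *We have $\|\nabla J\|\le1$, $\|\nabla^2J\|\le2$ and $\mathbb Eg(\theta;\tau)=\nabla J(\theta)$, where $\tau$ is generated by $\bar\theta$. Let $X$ be either $g(\bar\theta;\tau)$, or $(g(\theta';\tau)-g(\theta;\tau))/\|\theta'-\theta\|$ for distinct $\theta,\theta'$ within distance $1/\iota$ of $\bar\theta$. For an absolute constant $C_0\ge1$ and every event $\mathcal E$,*
$$\mathbb E\|X\|^2\le C_0\rho,\qquad\|\mathbb E[X\mathbb I_{\mathcal E}]\|\le C_0\big(\iota^2\Pr[\mathcal E]+1/K\big).$$

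*Proof.* Define
$$\ell_\theta=\sum_h\log\pi_\theta(a_h|s_h),\qquad S=\nabla\ell_{\bar\theta},\qquad B=\sup_{\|\theta-\bar\theta\|\le1}\|\nabla^2\ell_\theta\|.$$

*Tails.* As $\beta=1/H$, Assumption 2.1 and convexity give $\mathbb Ee^B\le e$. For a unit vector $u$, Taylor's theorem gives $\langle S,u\rangle\le\log w_{\bar\theta+u}+B/2$. Since $\mathbb Ew_\theta=1$, Cauchy–Schwarz yields
$$\mathbb Ee^{\langle S,u\rangle/2}\le e^{1/4}.\tag{2}$$

*Derivatives.* These exponential moments justify differentiating $J(\theta)=\mathbb E[\bar cw_\theta]$ twice near $\bar\theta$:
$$\nabla J(\bar\theta)=\mathbb E[\bar cS],\qquad\nabla^2J(\bar\theta)=\mathbb E[\bar c(SS^\top+\nabla^2\ell_{\bar\theta})].$$
Applying this with $\bar c\equiv1$ gives $\mathbb E\langle S,u\rangle^2\le\mathbb EB\le1$. The anchor was arbitrary, so both derivative bounds follow. Unbiasedness follows by a change of measure.

*Fourth moment.* The same differentiation at a single step shows that $S$ is a sum of $H$ martingale differences. Each has conditional fourth moment at most $(\rho/H)^2$. We use
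$$\|a+b\|^4\le\|a\|^4+4\|a\|^2\langle a,b\rangle+8\|a\|^2\|b\|^2+3\|b\|^4$$
to obtain $\mathbb E\|S\|^4\le\sum_h(8(h-1)+3)(\rho/H)^2\le4\rho^2$.

*Reweighting.* Write $\theta=\bar\theta+ru_0$ with $r\le1/\iota$ and $u_0$ a unit vector. For unit vectors $u,v$, set
$$Y=B+|\langle S,u_0\rangle|+|\langle S,u\rangle|+|\langle S,v\rangle|,\qquad Z=e^{Y/\iota}(1+Y)^2 .$$
By (2) and convexity, $\mathbb Ee^{Y/8}\le3$. Since $\iota\ge100$, this gives $\mathbb EZ^4=O(1)$.

We have $w_\theta\le e^{Y/\iota}$, $\|\nabla\ell_\theta-S\|\le B$ and $\nabla^2w_\theta=w_\theta(\nabla\ell_\theta\nabla\ell_\theta^\top+\nabla^2\ell_\theta)$. Therefore
$$\|\nabla^2w_\theta\,v\|\le Z(1+\|S\|),\qquad|u^\top\nabla^2w_\theta\,v|\le Z.$$
The first quantity has second moment $O(\rho)$ by Cauchy–Schwarz. For the second,
$$\mathbb E[Z\mathbb I_{\mathcal E}]\le e(1+\iota)^2\Pr[\mathcal E]+\sqrt{\mathbb EZ^2\cdot\Pr[Y>\iota]}=O\big(\iota^2\Pr[\mathcal E]+1/K\big).$$

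The difference quotient is the average of $\bar c\,\nabla^2w\,v$ over the segment from $\theta$ to $\theta'$, where $v$ is its direction. Averaging, and taking the supremum over $u$, proves both claims for it. For $X=\bar cS$, use $\mathbb E\|S\|^2\le2\rho$ and $|\langle S,u\rangle|\le Z$. ∎

## B Lower Bounds

### B.1 The hard instance

Fix integers $n,m\ge1$ with $m\le\max\{K,n^2\}$, and set
$$N=2n,\qquad\gamma=\min\Big\{\frac1{480n},\frac1{7\sqrt m}\Big\},\qquad b=\lceil\log_2(100Kn^3)\rceil,\qquad p=2b+1 .$$
Draw independent uniform *keys* $z_1,\dots,z_N\in\{\pm1\}^b$. The learner knows everything except the keys.

**The landscape.** Write $x=(t,y^0,y^1)\in\mathbb R\times\mathbb R^b\times\mathbb R^b$. Key $i$ belongs to block $y^{i\bmod2}$. Define the convex functions
$$e_i(x)=\max_{l\le b}\big(2-z_{i,l}\,y^{i\bmod2}_l\big)_+,\qquad W(x)=\big(\|(y^0,y^1)\|_\infty-3\big)_+ .$$
We say that $x$ *matches* key $i$ if $e_i(x)<2$. A fixed point matches a given key with probability at most $2^{-b}$.

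Define the tents
$$\Lambda_i(t)=(18-|t-20i|)_+\quad(i<N),\qquad\Lambda_N(t)=\big(18-(20N-t)_+\big)_+ .$$
Set
$$F=3\gamma(20N-t)_++W+\sum_i\underbrace{\gamma\min\{\Lambda_i,e_i\}}_{\text{guide }i}+\sum_i\underbrace{\big(\min\{\Lambda_i-7,\ e_i-1\}\big)_+}_{\text{lock }i},$$
$$f=\tfrac14+\tfrac12\min\{1,F\}.$$

Guide $i$ and lock $i$ vanish where $\Lambda_i=0$. Tents of equal parity have supports at distance at least $4$. Hence $F$ is piecewise linear and $4$-Lipschitz in $\ell_\infty$. Its minimum is $0$, attained at $(20N,2.5z_N,0)$.

**The MDP.** States and actions lie in $\mathbb R^p$. Let $H_0=\lfloor H/2\rfloor$ and $H_1=H-H_0$. Starting from $s_1=0$, the first $H_0$ steps have zero cost and dynamics $s_{h+1}=s_h+a_h/H_0$. The state then stays at its *endpoint* $x^k$.

Each remaining step costs $\mathbb I\{U^k\le f(x^k)\}$, where $U^k$ is uniform on $[0,1]$ and drawn once per episode. We call this bit the *outcome* of the episode. Note that $V^*=H_1/4$.

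**The policies.** Let
$$\eta=\frac1{10^6nHK^2},\qquad\sigma^2=\frac1{2\cdot10^4\log(2p/\eta)},\qquad\lambda^2=\frac{\beta H_0\sigma^2}{p+1}.$$
Then $\eta\le\gamma/300$. Take $\pi_\theta=\mathcal N(\lambda\theta,H_0\sigma^2I)$ in every state, and $\theta^1=0$.

The Hessian of $\log\pi_\theta$ has norm $\beta/(p+1)$. The score has fourth moment $\beta^2p(p+2)/(p+1)^2$. So Assumption 2.1 holds with $\rho=1$.

Finally, $V(\theta)=H_1\bar f(\lambda\theta)$, where $\bar f(x)=\mathbb Ef(x+\xi)$ and $\xi\sim\mathcal N(0,\sigma^2I)$. By the choice of $\sigma$, $\Pr[\|\xi\|_\infty\ge0.01]\le\eta$.

### B.2 The good event

Let $f_i$ be obtained from $f$ by replacing $e_j$ with the constant $2$ for all $j\ge i$. It does not depend on $z_i,\dots,z_N$. Let $f^-$ and $f_i^-$ be $f$ and $f_i$ with all guides deleted.

**Lemma B.1.** *Suppose $x$ matches no key $j\ge i$. Then $f^-(x)=f_i^-(x)$ and $|f(x)-f_i(x)|\le3\gamma$. If also $i\ge2$ and $x$ does not match key $i-1$, then $f(x)=f_i(x)$. If $i=n$, then $f(x)\ge\frac14+30n\gamma$.*

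*Proof.* If $t\ge20i-10$, some $j\ge i$ has $\Lambda_j\ge8$. Its lock is at least $1$, so all four functions equal $3/4$.

Suppose $t<20i-10$. Then $\Lambda_j=0$ for $j>i$, and $\Lambda_i<8$. Lock $i$ equals $(\Lambda_i-7)_+$ in all four functions. The two versions of guide $i$ differ by at most $6\gamma$. This proves the first claim.

Guide $i$ is nonzero only if $t>20i-18$, and then $\Lambda_{i-1}>8$. If key $i-1$ is unmatched, its lock gives $f=f_i=3/4$. This proves the second claim. For $i=n$, the first term of $F$ is at least $60n\gamma$, which proves the third. ∎

Let $k_0=1$. For $i\ge1$, let $k_i$ be the first episode whose endpoint matches some key $j\ge i$, or $\infty$ if there is none.

**Lemma B.2 (The Good Event).** *For every algorithm and all oblivious delays, $\Pr[k_n>\mathsf T(n,m)]\ge3/4$.*

*Proof.* Fix $i\le n$. Call episode $k$ *informative* if $k_{i-1}\le k<k_i$. Let $E_i$ be the event that $k_i\le K$ and fewer than $m$ informative episodes return before episode $k_i$.

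We may draw each outcome at the moment it returns, since it affects nothing earlier. Consider three laws of the keys and the interaction:

- Under $P$, all outcomes are drawn using $f$.
- Under $Q$, all outcomes are drawn using $f_i$.
- Under $P'$, the first $m$ informative episodes to return use $f$, and all others use $f_i$.

By Lemma B.1, $f=f_i$ on episodes before $k_{i-1}$. So $P$ and $P'$ agree until episode $k_i$ is played or $m$ informative episodes have returned. The event $E_i$ is decided by then, and hence $P(E_i)=P'(E_i)$.

Under $Q$, the endpoints are independent of $z_i,\dots,z_N$. Thus $Q(E_i)\le KN2^{-b}$.

The ratio $dP'/dQ$ has at most $m$ nontrivial factors. Each compares two Bernoulli means in $[\frac14,\frac34]$ that differ by at most $3\gamma$. Its conditional second moment under $Q$ is therefore at most $1+48\gamma^2$. It follows that
$$\mathbb E_Q(dP'/dQ)^2\le(1+48\gamma^2)^m\le e.$$
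By Cauchy–Schwarz, $P(E_i)\le\sqrt{eKN2^{-b}}\le1/(4n)$.

With probability at least $3/4$, no $E_i$ occurs. We then show $k_i>\mathsf T(i,m)$ by induction. This is clear if $i=0$ or $k_i=\infty$. Otherwise, $m$ episodes with index at least $k_{i-1}>\mathsf T(i-1,m)$ have returned by the end of episode $k_i-1$. Hence $\mathsf T(i,m)\le k_i-1$. ∎

### B.3 Proof of the main theorems

We have $p=O(L)$ and $\log(2p/\eta)=O(L)$. So for an absolute constant $c_1>0$,
$$\lambda/\sqrt p\ge c_1\sqrt{H\beta}/L^{3/2}.\tag{3}$$
The bounds below hold on average over the keys, and therefore for some fixed keys.

*Proof of Theorem 4.1(a).* Choose $m$ attaining $\Psi_1(n)$. We may take $m\le K$, since $\mathsf T(n,m)=K$ for all $m\ge K$. By Lemma B.3 below, on the initial sublevel set,
$$\|\nabla V\|\ge\frac\lambda{930N\sqrt p}\,(V-V^*-13H\eta).$$
By (3), the coefficient is at least $\mu=\sqrt{H\beta}/\kappa$ when $c$ is small enough. Also $13H\eta\le1/K$. Thus Assumption 2.2 holds.

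Every episode before $k_n$ has $f(x^k)-\frac14\ge30n\gamma$ by Lemma B.1. By Lemma B.2,
$$\mathbb ER_K=H_1\,\mathbb E\sum_k\big(f(x^k)-\tfrac14\big)\ge\frac H2\cdot30n\gamma\cdot\frac34\,\mathsf T(n,m).$$
Finally, $n\gamma\ge\min\{1,n/\sqrt m\}/480$. ∎

*Proof of Theorem 4.1(b).* Take $m=n^2$, so $\gamma=1/(480n)$. By (3), $H_1\lambda\gamma/(30\sqrt p)>\varepsilon$ when $c$ is small enough. Lemma B.3 then shows that $\lambda\theta$ matches key $N$ for every $\varepsilon$-stationary $\theta$.

After the algorithm outputs $\theta$, let it steer exactly to $\lambda\theta$ in the next episode. Success implies $k_n\le\mathsf T(n,n^2)$, which has probability at most $1/4$ by Lemma B.2. ∎

*Proof of Theorem 5.1(b).* The term $\sqrt{n^3K}$ follows from Theorem 4.1(a) and Lemma C.1, with zero delays. For the other term take $m=1$, so $\gamma=1/(480n)$. Assumption 2.2 holds as above. Put $d=\lfloor\sqrt D\rfloor$ and $K_0=\min\{K,nd\}$.

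Call an episode $k\le K_0$ *late* if
$$f^-(x^k)<U^k\le f^-(x^k)+18\gamma .$$
Late episodes have delay $d$, and all others have delay $0$. The expected total delay is at most $18\gamma nd^2\le D$. Since $0\le f-f^-\le18\gamma$, an episode $k\le K_0$ that is not late has outcome $\mathbb I\{U^k\le f^-(x^k)\}$.

Fix $i\le n$. Compare the true run with a run that uses $f_i$ and $f_i^-$ in place of $f$ and $f^-$, with the same randomness. By Lemma B.1, before $k_i$ the two runs agree on which episodes are late and on all other outcomes up to episode $K_0$. They also agree on late outcomes of episodes before $k_{i-1}$. The remaining late outcomes cannot affect play before episode $k_{i-1}+d+1$.

So the endpoints agree through episode $\min\{K_0,k_{i-1}+d,k_i\}$. The second run is independent of $z_i,\dots,z_N$, which gives
$$\Pr\big[k_i\le\min\{K_0,k_{i-1}+d\}\big]\le KN2^{-b}\le\frac1{4n}.$$
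By a union bound and induction, $k_n>K_0$ with probability at least $3/4$. Lemma B.1 then gives $\mathbb ER_K=\Omega(HK_0)$. ∎

### B.4 Bound on the gradient

**Lemma B.3.** *We have $\bar f(0)-\frac14\le31N\gamma$. Let $x_0$ have first coordinate $t_0$ and satisfy $\bar f(x_0)\le\bar f(0)$.*

*(i) If $t_0\le20N-1$, then $\|\nabla\bar f(x_0)\|\ge\gamma/(30\sqrt p)$.*

*(ii) Otherwise $x_0$ matches key $N$, and $\|\nabla\bar f(x_0)\|\ge(\bar f(x_0)-\frac14-13\eta)/(6\sqrt p)$.*

*Proof.* Within $\ell_\infty$ distance $0.01$ of the origin, $F=3\gamma(20N-t)$. Hence
$$\bar f(0)-\tfrac14\le\tfrac12(60N\gamma+0.03\gamma+\eta)\le31N\gamma<0.13 .$$

Let $\mathcal B$ be the open $\ell_\infty$ ball of radius $0.01$ around $x_0$. If $F\ge1/2$ somewhere in $\mathcal B$, then $F\ge0.42$ throughout $\mathcal B$. This would give $\bar f(x_0)-\frac14\ge0.21(1-\eta)>0.13$, a contradiction. So on $\mathcal B$,
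$$F<\tfrac12,\qquad f=\tfrac14+\tfrac F2,\qquad\|(y^0,y^1)\|_\infty<3.5,\qquad e_i<5.5 .$$

Call key $i$ *present* if $\Lambda_i$ is not identically zero on $\mathcal B$. Each block has at most one present key. Let $u$ be the vector that leaves $t$ fixed and moves each block of $x_0$ to $2.5z_i$ for its present key $i$, or to $0$ if it has none. Then $\|u\|_\infty\le6$.

Write $\partial_v$ for the one-sided derivative along $v$. For $x\in\mathcal B$, both $W$ and every present $e_i$ vanish at $x+u$. Convexity gives $\partial_uW\le-W$ and $\partial_ue_i\le-e_i$ on $\mathcal B$. In particular, no term of $F$ increases along $u$ there.

We also have $\partial_v\bar f(x_0)=\mathbb E\,\partial_vf(x_0+\xi)$, and $|\partial_vf|\le12$ everywhere whenever $\|v\|_\infty\le6$.

*(i)* There are two cases.

- Some key has $\Lambda_i(t_0)\ge6$ and $e_i(x_0)\ge1/2$. On $\mathcal B$, its guide equals $\gamma e_i$ and $e_i\ge0.49$. With $v=u$ we get $\partial_vF\le-0.49\gamma$ on $\mathcal B$.
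- Every key has $\Lambda_i(t_0)<6$ or $e_i(x_0)<1/2$. Then all locks vanish on $\mathcal B$, and at most two guides vary with $t$. With $v=(1,0,0)$ we get $\partial_vF\le-3\gamma+2\gamma=-\gamma$ on $\mathcal B$.

In both cases $-\partial_v\bar f(x_0)\ge0.245\gamma(1-\eta)-12\eta\ge\gamma/5$. Dividing by $\|v\|\le6\sqrt p$ proves (i).

*(ii)* On $\mathcal B$, only key $N$ is present and $\Lambda_N>16$. Thus on $\mathcal B$,
$$F=3\gamma(20N-t)_++W+\gamma e_N+(e_N-1)_+ .$$
Since $F<1/2$, we have $e_N(x_0)<3/2$, so $x_0$ matches key $N$.

The right-hand side is convex on $\mathbb R^p$. It vanishes at $x+v$ for all $x\in\mathcal B$, where $v=u+(2,0,0)$. Therefore $-\partial_vf\ge f-\frac14$ on $\mathcal B$. Elsewhere, $-\partial_vf\ge f-\frac14-13$. Taking expectations and dividing by $\|v\|\le6\sqrt p$ proves (ii). ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Every delay sequence satisfies*
$$\Psi_1(n)\ge\min\{K,\sqrt{n^3K/2}\},\qquad\Psi_\rho(n)\le\sqrt{\rho n^3K}+\min\{\sqrt{2nD},\ nd_{\max}\}.$$
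*If all delays equal $d$, then $\mathsf T(n,m)=\min\{K,n(m+d)\}$. For every $D$, some sequence with total delay at most $D$ has $\Psi_1(n)\ge\min\{K,\sqrt{nD/2}\}$.*

*Proof.* For the first bound take $m=\lceil K/n\rceil$, for which $\mathsf T(n,m)=K$.

For the second, consider a round of length $l>m$. After its first $l-1$ episodes, at least $l-m$ are outstanding. An outstanding episode in position $i$ has delay at least $l-i$. So the delays in this round sum to at least $(l-m)^2/2$, and $l-m\le d_{\max}$. By Cauchy–Schwarz,
$$\mathsf T(n,m)\le\min\{K,nm\}+\min\{\sqrt{2nD},\ nd_{\max}\}.$$
Now use $\min\{K,nm\}\le\sqrt{Knm}$.

The fixed-delay formula is immediate. For the last claim, let $d\ge0$ be the largest integer with $nd(d+1)\le D$. Give delay $d$ to the first $n(d+1)$ episodes and $0$ to the rest. Then $\mathsf T(n,1)=\min\{K,n(d+1)\}$, and maximality gives $2n(d+1)^2>D$. ∎

**Lemma C.2 (Bernstein form of Pinelis, 1994, Theorem 3.4).** *Let $(Z_t)$ be a martingale in $\mathbb R^p$ with $Z_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then*
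$$\Pr\Big[\max_t\|Z_t\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

**Lemma C.3 (Carmon et al., 2020; Arjevani et al., 2023).** *For every $N$ there is a smooth $\Phi:\mathbb R^N\to[-12N,12N]$ with $\|\nabla\Phi\|_\infty\le23$ and $\|\nabla^2\Phi\|\le152$ that has the following property. If $x$ is supported on the first $j<N$ coordinates, then $\nabla\Phi(x)$ is supported on the first $j+1$, and $\|\nabla\Phi(x)\|>1$.*

The range bound holds because their function is a sum of $N$ terms, each of magnitude at most $e\sqrt{2\pi e}<12$.

*Proof of Proposition 6.1.* Let $N=\lfloor(48\varepsilon)^{-2}\rfloor$. Take one state and two actions, with costs $1$ and $0$. The policy chooses the costly action with probability
$$V(\theta)=\frac12+\frac{\Phi(\sqrt N\theta)}{48N}\in\Big[\frac14,\frac34\Big].$$
Then $\|\nabla V\|\le1/2$ and $\|\nabla^2V\|\le3.2$. Hence $\|\nabla\log\pi_\theta\|\le2$ and $\|\nabla^2\log\pi_\theta\|\le17$.

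Both score vectors at $\theta$ are parallel to $\nabla\Phi(\sqrt N\theta)$. By induction, after $k$ episodes the available span is supported on the first $\lfloor k/(d+1)\rfloor$ coordinates. For $k<N(d+1)$, every point in this span has $\|\nabla V\|>1/(48\sqrt N)\ge\varepsilon$. ∎
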